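\documentclass{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theo}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\N}{\mathcal{N}}
\newcommand{\cl}{\mathrm{cl}}
\newcommand{\one}{\mathbf{1}}

\title{On the state dimension of Adversary Robust Consensus protocols\\ on undirected networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many state variables an agent needs in order to reach consensus, through cooperative time-invariant dynamics, on a known undirected network of $n$ agents. Up to $f$ agents are malicious: they broadcast arbitrary signals, identical for all their neighbours. We prove that such a protocol exists exactly when the network has minimum degree at least $2f$ and is $(\lfloor 3f/2\rfloor+1)$-connected, which is also the known condition for binary consensus by unrestricted synchronous algorithms. For fixed $f$, every such network admits a protocol of joint-agent interactions with a number of states per agent polylogarithmic in $n$, and with convergence time quadratic in $n$ up to logarithmic factors. Conversely, for every fixed $f\geq1$ there are networks on which every cooperative time-invariant protocol needs $\Omega(\log n)$ states per agent. For $f=1$ the worst-case dimension is $\Theta(\log n)$.
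\end{abstract}

\section{Introduction and motivations}
Agreement in the presence of faulty agents has been studied since \cite{pease,dolev}. In control, most attention has gone to Adversary Robust Consensus Protocols (ARC-P) and related rules \cite{leblanc,vaidya}, in which each agent keeps one number and discards the extreme values of its neighbours. Angeli and Manfredi \cite{joint,source} placed these rules within a larger family of monotone differential equations, where an agent responds only to the concordant influence of a group. They represented such \emph{joint-agent interactions} by a Petri Net and expressed robustness to malicious agents through its siphons. Byzantine agents, which may send different values to different neighbours, were treated in \cite{byz}.

These protocols use no clocks, counters or message headers. They pay for this with demanding conditions on the network. Khan, Naqvi and Vaidya \cite{knv} proved that an unrestricted synchronous algorithm can reach binary consensus on an undirected graph, despite $f$ malicious agents, if and only if the graph has minimum degree at least $2f$ and is $(\lfloor 3f/2\rfloor+1)$-connected. Protocols with one state per agent can fail for $f=1$ on graphs of arbitrarily large connectivity.

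The known way to close this gap with iterative rules is to relay values over several hops, as done by Su and Vaidya \cite{su} for Byzantine agents and by Yuan and Ishii \cite{yuan} for malicious ones. With paths of unbounded length, the condition of \cite{yuan} coincides with that of \cite{knv}. One value is relayed for each path, however, so each agent then handles at least $n-1$ values, and exponentially many in general.

It is therefore natural to ask whether monotone dynamics of small dimension can attain the resilience of unrestricted algorithms. We answer this question for undirected graphs that are known when the protocol is designed.
\begin{itemize}
\item The condition of \cite{knv} is necessary for cooperative protocols of any dimension. It is sufficient for joint-agent protocols with $(2f\log_2 n)^{O(f^2)}$ states per agent (Theorem \ref{main}).
\item Bounded dimension is not enough. On a family of networks satisfying the condition, every cooperative protocol needs $\frac{1}{2f}\log_2(n/f-2)$ states per agent. For $f=1$ this is tight up to a constant factor (Theorem \ref{tight}).
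\end{itemize}
We are not aware of earlier sublinear upper bounds at this connectivity, or of earlier lower bounds on the dimension that grow with $n$.

A ring with one malicious agent illustrates the difficulty. Suppose that two adjacent agents announce a high value and all others a low one. If one of the two is malicious, the other cannot safely move down, so the ring must be able to move up to them. Yet it must never follow a single agent. Distant agents thus have to distinguish two sources from one, although a single malicious agent can forge everything that passes through it. Our protocol locates the sources by a binary search. An agent relays a finer question only after it has verified the answer to a coarser one. An attacker can then activate only a few questions, and all questions can share a small set of states.

\section{Problem formulation}
Let $G$ be an undirected graph on a set $\N$ of $n\geq2$ agents, let $\Gamma(i)$ be the set of neighbours of $i$, and let $f\geq1$. We write $\ell=\lfloor\log_2n\rfloor+1$. A graph is $\kappa$-connected if it has more than $\kappa$ vertices and stays connected after fewer than $\kappa$ of them are removed.

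\begin{definition}
A \emph{cooperative protocol of dimension $d$} is a system
\begin{equation}\label{net}
\dot\xi_i=\varphi_i\big(\xi_i,(\xi_j)_{j\in\Gamma(i)}\big),\qquad \xi_i\in\mathbb{R}^d,\quad i\in\N,
\end{equation}
with the following properties. Each $\varphi_i$ is locally Lipschitz and vanishes when all its scalar arguments are equal. The derivative of each scalar variable is non-decreasing in all the other variables. The first entry $x_i$ of $\xi_i$ is the \emph{opinion} of $i$, and the state is initialized as $\xi_i(0)=x_i(0)\one$.
\end{definition}
The functions $\varphi_i$ may depend on $G$ and $f$. An unknown set $F$ of agents is faulty, and only the healthy agents, in $H=\N\setminus F$, obey (\ref{net}). For $j\in F$, the signal $\xi_j(\cdot)$ is an arbitrary measurable, locally bounded function. Unless stated otherwise, faulty agents are \emph{malicious}: all neighbours of $j$ receive the same signal.

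\begin{definition}
A protocol is \emph{$f$-robust} if, for every $F\neq\N$ with $|F|\leq f$, all faulty signals and all initial opinions, the healthy opinions stay in the interval spanned by their initial values (\emph{validity}) and converge to a common limit (\emph{agreement}).
\end{definition}

We use the following standard comparison properties of cooperative systems \cite{smith,sontag}. Ordered initial states and inputs give ordered solutions. A constant vector at which the vector field is non-positive bounds from above every solution whose initial state and inputs lie below it, and symmetrically from below. With constant inputs, a solution whose initial velocity is non-negative is non-decreasing in time. In particular, solutions exist for all $t\geq0$.

\section{Relevant Petri Net background}
In \cite{source} each agent corresponds to one place of a Petri Net. We allow several. In a \emph{net of width $k$} on $G$, each agent $i$ owns $k$ places, one of which is its \emph{output} $o_i$. A transition, written $I\to p$, has a non-empty set $I$ of input places and one target $p$. All places in $I$ belong to the owner of $p$ or to its neighbours. Unused places can always be added to increase the width.

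\begin{definition}
For disjoint $A,C\subseteq\N$, let $\cl(A,C)$ be the smallest set of places that contains all places of agents in $A$, and contains $p$ whenever it contains the inputs of a transition $I\to p$ and the owner of $p$ is not in $C$. The net is \emph{silent} on $F$ if $\cl(F,\emptyset)$ contains no output of an agent outside $F$. It \emph{accepts} $(A,C)$ if $\cl(A,C)$ contains the outputs of all agents outside $C$.
\end{definition}
We call the places of $\cl(A,C)$ \emph{marked}. Agents in $A$ support an influence through all their places, and agents in $C$ withhold all support.

A set of places is a \emph{siphon} if every transition with its target in the set has an input in the set. The complement of $\cl(F,\emptyset)$ is the largest siphon containing no place of $F$. Silence says that it contains all healthy outputs. The next notion adapts the robust consensuability of \cite{source} to several places per agent.

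\begin{definition}
A net is \emph{$f$-decisive} if it is silent on every $F$ with $|F|\leq f$ and, for every partition of $\N$ into possibly empty sets $A,B,F^+,F^-$ with $|F^+\cup F^-|\leq f$, it accepts $(A\cup F^+,F^-)$ or $(B\cup F^-,F^+)$.
\end{definition}

Three elementary constructions will be used.
\begin{itemize}
\item Any non-decreasing Boolean rule for marking a place, false when nothing is marked, is a set of transitions. We describe transitions by such rules.
\item The \emph{conjunction} of several nets places them side by side and gives each agent a new output, marked when all its old outputs are. It is silent if one of the nets is, and accepts if all do. The \emph{disjunction} is defined dually. It is silent if all the nets are, and accepts if one does.
\item To \emph{relay} a place along a path starting at its owner, each interior agent receives a new place that copies the preceding one. The path \emph{delivers} if the last place in this chain is marked; the final agent can read that place.
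\end{itemize}

A net of width $k$ defines a \emph{joint-agent protocol} of dimension $2k+1$. Besides $x_i$, agent $i$ keeps two variables $y_p,z_p$ for each of its places $p$. For a place $q$ owned by $j$, put $\hat y_q=\max\{y_q,x_j\}$ and $\check z_q=\min\{z_q,x_j\}$; the receiver computes these from the signal of $j$. The equations are
\begin{equation}\label{protocol}
\begin{aligned}
\dot y_p&=\max_{I\to p}\ \min_{q\in I}\ \max\{\hat y_q-y_p,0\}+\varepsilon(x_i-y_p),\\
\dot z_p&=\min_{I\to p}\ \max_{q\in I}\ \min\{\check z_q-z_p,0\}+\varepsilon(x_i-z_p),\\
\dot x_i&=\varepsilon(y_{o_i}-x_i)+\varepsilon(z_{o_i}-x_i).
\end{aligned}
\end{equation}
The first terms are zero if $p$ is the target of no transition. They are the upward and downward parts of the interaction function of \cite{source}. We take
\[ N=nk,\qquad \varepsilon=\frac{1}{32N^2\ln(16N)}. \]
System (\ref{protocol}) is a cooperative protocol. Its Lipschitz constant in the maximum norm is at most $3$, which fixes the time scale.

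\section{Main results and proofs}
\begin{theo}\label{main}
There is an absolute constant $c$ such that, for every undirected graph $G$ on $n\geq2$ agents and every $f\geq1$, the following are equivalent.
\begin{enumerate}
\item[(i)] $G$ admits an $f$-robust cooperative protocol of some dimension.
\item[(ii)] $G$ has minimum degree at least $2f$ and is $(\lfloor3f/2\rfloor+1)$-connected.
\item[(iii)] $G$ admits an $f$-robust joint-agent protocol of dimension $d\leq(2f\log_2n)^{cf^2}$.
\end{enumerate}
The protocol in (iii) can be chosen so that, for some $T\leq c\,(nd)^2\ln(nd)$ and under every attack by at most $f$ malicious agents,
\begin{equation}\label{rate}
\max_{i,j\in H}|x_i(t)-x_j(t)|\leq2e^{-t/T}\max_{i,j\in H}|x_i(0)-x_j(0)|.
\end{equation}
\end{theo}

\begin{theo}\label{tight}
(a) For all $f\geq1$ and $g\geq4$ there is a graph on $n=fg$ agents, satisfying (ii), on which every $f$-robust cooperative protocol has dimension
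\[ d\geq\frac{\log_2(g-2)}{2f}. \]
For $f=1$ this graph is the ring.

(b) Every $2$-connected graph admits a $1$-robust joint-agent protocol of dimension $16\ell+7$.
\end{theo}

We prove Theorem \ref{main} in this Section and Theorem \ref{tight} in Section \ref{examples}. The first step reduces the design of a protocol to the design of a net.

\subsection{From nets to trajectories}
\begin{lemma}\label{dyn}
If the net is $f$-decisive, then (\ref{protocol}) is $f$-robust and satisfies (\ref{rate}) with $T=O(N^2\ln N)$.
\end{lemma}
\begin{proof}
Fix $F$, and let $\Sigma$ be the complement of $\cl(F,\emptyset)$. This siphon consists of places of healthy agents and contains their outputs. With $P_H$ the set of all places of healthy agents, define
\begin{align*}
M(t)&=\max\{x_i\ (i\in H),\ z_p\ (p\in P_H),\ y_p\ (p\in\Sigma)\},\\
m(t)&=\min\{x_i\ (i\in H),\ y_p\ (p\in P_H),\ z_p\ (p\in\Sigma)\}.
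\end{align*}
A variable in the first list that equals $M$ has non-positive derivative. This is immediate for $z_p$, and holds for $x_i$ because $o_i\in\Sigma$. For $y_p$ with $p\in\Sigma$, each transition $I\to p$ has an input $q\in\Sigma$, and $\hat y_q\leq M$, so the first term in (\ref{protocol}) vanishes. At almost every time, $\dot M$ is the derivative of a maximizing variable. Hence $M$ is non-increasing and, symmetrically, $m$ is non-decreasing. Validity follows from the initialization.

It remains to show that $M-m$ shrinks by an absolute factor over every interval of length $2/\varepsilon$. The equations are invariant under time shifts and increasing affine changes of all variables. We may thus consider an arbitrary state at time $0$ with $m(0)=0$ and $M(0)=1$. Let $A=\{i\in H:x_i(0)\geq1/2\}$ and $B=H\setminus A$. Since $|\dot x_i|\leq2\varepsilon$, up to time $t_1=1/(16\varepsilon)$ we have $x_i\geq3/8$ on $A$ and $x_i\leq5/8$ on $B$.

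Put $\tau=N\ln(16N)$ and $\theta_r=3/8-r/(8N)$, so that $\varepsilon\tau=1/(32N)$ and $N\tau=t_1/2$. Starting from empty sets, we grow a set $P^+$ of places of $B$ and a set $P^-$ of places of $A$. At stage $r$ they satisfy $|P^+|+|P^-|=r$ and
\[ y_p(r\tau)\geq\theta_r\quad(p\in P^+),\qquad z_p(r\tau)\leq1-\theta_r\quad(p\in P^-). \]
We stop when $P^+$ contains all outputs of $B$ or $P^-$ contains all outputs of $A$.

Suppose that we have not stopped, so that $r<N$, and let $\theta=\theta_r-1/(32N)$. On $P_H$ we have $\dot y_p\geq-\varepsilon y_p$ and $\dot z_p\leq\varepsilon(1-z_p)$. Therefore $y_p\geq\theta$ on $P^+$ and $z_p\leq1-\theta$ on $P^-$ throughout $[r\tau,(r+1)\tau]$. For $t$ in this interval, let $F^+=\{j\in F:x_j(t)\geq1/2\}$ and $F^-=F\setminus F^+$.

Assume that the net accepts $(A\cup F^+,F^-)$. The set formed by $P^+$ and the places of $A\cup F^+$ misses an output of $B$. It must then contain the inputs of some transition $I\to p$, with $p$ a place of $B$ outside $P^+$. All these inputs satisfy $\hat y_q(t)\geq\theta$. If instead the net accepts $(B\cup F^-,F^+)$, some place of $A$ outside $P^-$ has a transition whose inputs all satisfy $\check z_q(t)\leq1-\theta$.

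There are at most $N$ places. So one place $p$ has the stated property on a set of times $E$ of measure at least $\tau/N=\ln(16N)$. Say $p$ belongs to $B$, the other case being symmetric. The function $w=\max\{\theta-y_p,0\}$ satisfies $w(r\tau)\leq1$ and, almost everywhere, $\dot w\leq-\chi_Ew+\varepsilon$, where $\chi_E$ is the indicator of $E$. Hence
\[ w((r+1)\tau)\leq\frac1{16N}+\frac1{32N},\qquad\text{so}\qquad y_p((r+1)\tau)\geq\theta_{r+1}. \]
We add $p$ to $P^+$, which completes the stage.

The construction stops by time $t_1/2$, with $\theta_r\geq1/4$. By symmetry, assume that $P^+$ then contains all outputs of $B$. For $i\in B$ and $t\in[t_1/2,t_1]$ we have $y_{o_i}\geq e^{-1/16}/4\geq1/5$, and so $\dot x_i\geq\varepsilon(1/5-2x_i)$. All healthy opinions are therefore at least $c_1=(1-e^{-1/16})/10$ at time $t_1$. As $\dot x_i\geq-2\varepsilon x_i$, they remain at least $c_2=e^{-2}c_1$ on $[t_1,t_1+1/\varepsilon]$.

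On this last interval, let $\mu$ be the minimum of $y_p$ $(p\in P_H)$ and $z_p$ $(p\in\Sigma)$. While $\mu<c_2$, a minimizing variable has derivative at least $\varepsilon(c_2-\mu)$; for $z_p$ the first term in (\ref{protocol}) vanishes because $\Sigma$ is a siphon. It follows that $m(2/\varepsilon)\geq(1-e^{-1})c_2$. This proves the contraction, and with it agreement and (\ref{rate}).
\end{proof}

\subsection{Spreading a verified signal}
A \emph{$\kappa$-fan} from a set $S$ to an agent $v\notin S$ consists of $\kappa$ paths from $S$ to $v$ that pairwise share only $v$ and meet $S$ only at their first vertex. By Menger's theorem, it exists if $G$ is $\kappa$-connected and $|S|\geq\kappa$. Relaying along one fan for each $v$ could cost order $n$ places per agent. We shorten the fans by halving the set of destinations repeatedly, an idea used in network design by Chuzhoy and Khanna \cite{chuzhoy}.

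To control the load of each agent we use a special case of a theorem of Jiang, Munagala and Wang \cite[Theorem 1]{jmw}. Suppose that $V$ voters have complete, transitive preferences over the subsets of a finite set, and always weakly prefer a set to its subsets. Then, for every $K>0$, there is a subset $T$ with $|T|\leq K$ such that, for each element $w$, fewer than $32V/K$ voters strictly prefer $\{w\}$ to $T$.

\begin{lemma}\label{spread}
Let $G$ be $\kappa$-connected, with $\kappa=a+b+1$ and $a,b\geq0$, and let $|S|\geq\kappa$. In a given net, choose for each $i\in S$ a place $s_i$ owned by $i$ or by a neighbour of $i$. One can add at most $64\kappa\ell+1$ places per agent, including new outputs and without affecting the old places, so that the new net
\begin{itemize}
\item is silent on $F$ if $|F|\leq a$ and $s_i\notin\cl(F,\emptyset)$ for all $i\in S\setminus F$;
\item accepts $(A,C)$ if $|C|\leq b$ and $s_i\in\cl(A,C)$ for all $i\in S\setminus C$.
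\end{itemize}
\end{lemma}
\begin{proof}
Fix a $\kappa$-fan from $S$ to each agent of $T_0=\N\setminus S$. To \emph{cut} a path of a fan at $T\subseteq T_0$ means to retain the part from its last interior vertex in $T$ onwards. If there is no such vertex, the whole path is retained.

Given $T_j\neq\emptyset$, regard the $\kappa|T_j|$ paths ending in $T_j$ as voters, each preferring the sets that leave it shorter after the cut. Apply the quoted theorem with $K=|T_j|/2$ to obtain $T_{j+1}\subseteq T_0$. If $w$ is interior to a path after the cut at $T_{j+1}$, that path strictly prefers $\{w\}$ to $T_{j+1}$. Thus $w$ is interior to fewer than $64\kappa$ of these shortened paths. At most $\ell$ of the sets $T_j$ are non-empty.

The \emph{level} of $v\in T_0$ is the largest $j$ with $v\in T_j$. Cut the paths of each agent of level $j$ at $T_{j+1}$. They now start at distinct agents, which lie in $S$ or have a higher level. Along each, relay the new output of its first agent. This takes at most $64\kappa\ell$ places per agent. The new output of $i\in S$ copies $s_i$. That of $v\notin S$ is marked when $a+1$ of its paths deliver.

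Both claims follow by induction over decreasing levels. In the first, a path to a healthy agent can deliver only if it meets $F$, so at most $a$ do. In the second, at least $\kappa-b=a+1$ of the paths to an agent outside $C$ avoid $C$, and these deliver.
\end{proof}

\subsection{Sharing places among many nets}
The next Lemma runs a large collection of nets on a few places. It uses superimposed codes \cite{kautz,eff}, whose encoding and decoding are both monotone. Decoding errors can only mark additional places, so they do not harm acceptance. They must be excluded only when the marks originate from a faulty set.

\begin{lemma}\label{share}
Let $\mathcal{F}$ be a family of subsets of $\N$. Consider a rooted forest with $R\geq2$ nodes, each node $\nu$ carrying a net $E_\nu$ of width $k$. Some nodes are called \emph{terminal}, and their nets are silent on all $F\in\mathcal F$. Call $\nu$ \emph{open} for $F$ if it is a root or the net of its parent is not silent on $F$. Suppose that at most $s$ nodes are open for each $F\in\mathcal F$.

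Then there is a net of width $k\lceil3(s+1)^2\ln R\rceil+1$ that is silent on all $F\in\mathcal F$. It accepts every pair that is accepted by all the nets on some branch from a root to a terminal node.
\end{lemma}
\begin{proof}
Let $L=\lceil3(s+1)^2\ln R\rceil$. There are sets $Z_\nu\subseteq\{1,\dots,L\}$, none contained in the union of at most $s$ others. Indeed, put each element in each set independently with probability $1/(s+1)$. The probability of failure is at most $R^{s+1}\exp(-L/(e(s+1)))<1$.

Identify the place sets of the nets $E_\nu$. The new net has a place $(p,\lambda)$, with the same owner as $p$, for every place $p$ and every $\lambda\leq L$. Write $[p]_\nu=\{(p,\lambda):\lambda\in Z_\nu\}$. For every transition $I\to p$ of $E_\nu$, with $p$ owned by $i$, introduce this rule: all places of $[p]_\nu$ are marked when
\begin{itemize}
\item $[q]_\nu$ is entirely marked for every $q\in I$, and
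\item $[o_i]_{\nu'}$ is entirely marked, if $\nu$ has a parent $\nu'$.
\end{itemize}
The new output of $i$ is marked when $[o_i]_\nu$ is entirely marked for some terminal $\nu$.

To prove silence, fix $F\in\mathcal F$ and let $K_\nu$ be the set $\cl(F,\emptyset)$ in $E_\nu$. Let $K$ consist of all new places of $F$, together with the sets $[p]_\nu$ for $\nu$ open and $p\in K_\nu$. By the choice of the sets $Z_\nu$, for every $p$ with a healthy owner,
\begin{equation}\label{decode}
[p]_\nu\subseteq K\quad\Longrightarrow\quad p\in K_\nu .
\end{equation}
Suppose that the conditions of the rule for $\nu$ and $I\to p$ hold in $K$, with $i$ healthy. By (\ref{decode}), and since $K_\nu$ contains all places of $F$, we get $I\subseteq K_\nu$ and hence $p\in K_\nu$. If $\nu$ has a parent $\nu'$, then $o_i\in K_{\nu'}$. In either case $\nu$ is open, so $[p]_\nu\subseteq K$. By (\ref{decode}) again, the rule for a new healthy output does not hold in $K$. Thus $K$ is closed under all transitions and contains no healthy output.

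To prove acceptance, take a branch whose nets all accept $(A,C)$. Going down the branch, $[p]_\nu$ is entirely marked for every $p$ in the set $\cl(A,C)$ of $E_\nu$. Indeed, by induction the second condition of the rule holds at every agent outside $C$, and the first reproduces the transitions of $E_\nu$. At the terminal node this marks all new outputs outside $C$.
\end{proof}

We apply this Lemma to a recursive subdivision of a non-empty set $W\subseteq\N$. Suppose that $G[W]$ has at most $\gamma$ components, and fix a spanning tree of each. A \emph{piece} is a pair $(Q,J)$, where $Q$ is the vertex set of a subtree, $\emptyset\neq J\subseteq Q$, and all tree neighbours of vertices in $J$ belong to $Q$.

The roots of the subdivision are the pieces $(Q,Q)$ given by the components. To subdivide $(Q,J)$, choose a weighted centroid $w\in Q$, so that each component of the subtree minus $w$ contains at most $|J|/2$ vertices of $J$. Gather these components into at most three groups with the same property, by merging the two lightest groups while there are four or more. Each group whose vertex set $Q'$ meets $J$ gives a child $(Q'\cup\{w\},J\cap Q')$. We also attach to $(Q,J)$ a terminal child labelled $w$. The subdivision has the following properties.
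\begin{enumerate}
\item[(P1)] There are at most $\ell$ generations of pieces, and the sets $J$ within a generation are disjoint. Each piece has at most four children, and $|Q\setminus J|\leq\ell$, because $Q\setminus J$ gains at most one vertex per generation.
\item[(P2)] For each $u\in W$ there is a branch from a root to a terminal node labelled $u$, all of whose pieces have $u\in J$. Indeed, $u$ passes to the set $J$ of a child until it is chosen as the centroid.
\item[(P3)] $G[W\setminus J]$ has at most $\gamma+\ell$ components. Indeed, each part left by removing $J$ from its tree is adjacent to $J$, and so contains a vertex of $Q\setminus J$.
\end{enumerate}

\begin{lemma}\label{search}
There is $\Lambda=O(f^2\ell^3)$ with the following property. Let $a\leq f$ and $\gamma\leq1+f\ell$. Suppose that we are given nets of width at most $k$:
\begin{itemize}
\item for each piece $(Q,J)$ of the subdivision, one that is silent on all $F\subseteq W\setminus J$ with $|F|\leq a$;
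\item for each $w\in W$, one that is silent on all $F\subseteq W$ with $|F|\leq a$.
\end{itemize}
Then there is a net of width at most $k\Lambda/3$, silent on all $F\subseteq W$ with $|F|\leq a$. It accepts $(A,C)$ whenever, for some $u\in W$, the net of $u$ and the nets of all pieces with $u\in J$ do.
\end{lemma}
\begin{proof}
Give each terminal node the net of its label. By (P1) the forest has at most $2n\ell$ nodes, and $F$ meets the set $J$ of at most $a\ell$ pieces. So at most $\gamma+4a\ell\leq1+5f\ell$ nodes are open. Apply Lemma \ref{share} and (P2).
\end{proof}

\subsection{Counting the sources of an influence}
For integers $a,b\geq0$, call $F$ \emph{small} if $|F|\leq a$. Call a pair $(A,C)$ of disjoint sets \emph{large} if $|A|\geq a+1$ and $|C|\leq b$. An \emph{$(a,b)$-counter} is a net that is silent on all small sets and accepts all large pairs. It distinguishes $a+1$ sources from $a$, wherever they are and despite $b$ agents withholding support.

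\begin{prop}\label{count}
Let $a,b\leq f$. If the absolute constant in $\Lambda$ is large enough, every $(a+b+1)$-connected graph with at most $n$ vertices has an $(a,b)$-counter of width at most $\Lambda^{(f+2)(a+b)}$.
\end{prop}
\begin{proof}
We use induction on $a+b$, and again denote the graph by $G$ and its vertex set by $\N$. The \emph{flooding net} has width one and transitions $\{o_j\}\to o_i$ for all adjacent $i,j$. It is silent on $\emptyset$, and it accepts all large pairs because $G-C$ is connected. This settles $a=0$. Let $a\geq1$ and $k=\Lambda^{(f+2)(a+b-1)}$.

\medskip\noindent\emph{Step 1: removing one agent.} For each $w$, the graph $G-w$ is $(a+b)$-connected. A net on $G-w$ extends to $G$ by marking $o_w$ when the outputs of $a+1$ neighbours are marked. Note that $w$ has at least $a+1$ neighbours outside any set of size $b$. The induction hypothesis thus gives two nets of width at most $k$.
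\begin{itemize}
\item $R_w$ extends an $(a-1,b)$-counter. It is silent on all small $F$ containing $w$, and accepts all large pairs.
\item $R'_w$, defined when $b\geq1$, extends an $(a,b-1)$-counter. It is silent on all small $F$, and accepts all large pairs with $w\in C$.
\end{itemize}

We prove the following claim by induction on $h=0,\dots,b$.
\begin{quote}
If $G[W]$ has at most $1+(b-h)\ell$ components, there is a net $D(W,h)$ of width at most $k\Lambda^{h+2}$ that is silent on all small $F\subseteq W$ and accepts all large pairs with $|C\cap W|\leq h$.
\end{quote}
The net $D(\N,b)$ is then the required counter. For $W=\emptyset$ the flooding net proves the claim, so let $W\neq\emptyset$.

\medskip\noindent\emph{Step 2: the case $h=0$.} Put $Y=\N\setminus W$. For each non-empty $Q\subseteq W$ inducing a connected subgraph, define a net $E_Q$ as follows. Run the flooding transitions on $G[Y\cup Q]$ and fix $r\in Q$. Then apply Lemma \ref{spread} with $S=\Gamma(r)$, every $s_i$ being the flooding place of $r$. The net $E_Q$ has width $O(f\ell)$. It is silent on every small $F\subseteq W\setminus Q$, since no flooding place in $Y\cup Q$ is then marked.

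To a piece $(Q,J)$ assign the conjunction of $E_Q$ and all $R_w$ with $w\in Q\setminus J$. A small $F\subseteq W\setminus J$ either misses $Q$ or contains such a $w$, so this net is silent on $F$. To a vertex $w\in W$ assign the conjunction of $E_{\{w\}}$ and $R_w$. For the same reason it is silent on every small $F\subseteq W$. These nets have width $O(f\ell+k\ell)$, which is at most $k\Lambda$. Let $D(W,0)$ be the net given by Lemma \ref{search}.

Let $(A,C)$ be large, with $C\cap W=\emptyset$. Take a shortest path from $A$ to $W$ in the connected graph $G-C$. It ends at some $u\in W$, and its other vertices, if any, lie in $Y$. If $u\in Q$, the flooding reaches $u$ along this path and then covers $Q$, which avoids $C$. Hence $E_Q$ accepts whenever $u\in Q$. All the nets $R_w$ accept too, so $D(W,0)$ accepts.

\medskip\noindent\emph{Step 3: the case $h\geq1$.} Now the search follows an agent of $C$. To a piece $(Q,J)$ assign $D(W\setminus J,h-1)$, which exists by (P3). To a vertex $w$ assign $R'_w$. The silence assumptions of Lemma \ref{search} hold. Let $D(W,h)$ be the disjunction of the resulting net and $D(W,0)$. It is silent on all small $F\subseteq W$, and its width is at most
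\[ \tfrac13k\Lambda^{h+2}+k\Lambda^2+1\leq k\Lambda^{h+2}. \]
Let $(A,C)$ be large, with $|C\cap W|\leq h$. If $C\cap W=\emptyset$, then $D(W,0)$ accepts. Otherwise choose $u\in C\cap W$. The net $R'_u$ accepts. So does the net of every piece with $u\in J$, because $|C\cap(W\setminus J)|\leq h-1$. In both cases $D(W,h)$ accepts.
\end{proof}

\subsection{Proof of Theorem \ref{main}}
One more Lemma is needed, for necessity and later for the lower bound.

\begin{lemma}\label{frozen}
Consider an execution of an $f$-robust cooperative protocol in which all healthy initial opinions and all entries of faulty signals lie in $[0,\delta]$. Let $U$ be a non-empty set of healthy agents with initial opinion $\delta$. Suppose that all but at most $f$ of the neighbours of $U$ outside $U$ are faulty agents that constantly send $\delta\one$ to $U$. Then the opinions in $U$ equal $\delta$ for all time. The same holds with the roles of $0$ and $\delta$ exchanged.
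\end{lemma}
\begin{proof}
Consider a second execution, in which the exceptional neighbours are faulty and broadcast $0$, while all other agents are healthy and start from $\delta$. There, validity keeps the opinions of $U$ at $\delta$. In both executions all states stay in $[0,\delta]$. Hence every signal entering $U$ is at least as large in the first execution as in the second, and comparison gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Clearly (iii) implies (i). The case distinctions in the other two implications follow those of \cite{knv}.

Assume (i). Suppose that an agent $v$ has degree at most $2f-1$. Let $F$ consist of $\max\{|\Gamma(v)|-f,0\}\leq f-1$ of its neighbours, broadcasting $\one$. Start $v$ from $1$ and the non-empty set $U=\N\setminus(F\cup\{v\})$ from $0$. Lemma \ref{frozen} applies to both $\{v\}$ and $U$, contradicting agreement. So the minimum degree is at least $2f$, and $n>\lfloor3f/2\rfloor+1$.

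Suppose next that a set $Z$ with $|Z|\leq\lfloor3f/2\rfloor$ separates the other agents into non-empty sets $U_1$ and $U_0$. Split $Z$ into two sets $Z_1,Z_0$ of size at most $\lfloor f/2\rfloor$ and a remainder of size at most $\lceil f/2\rceil$. Let $Z_1$ broadcast $\one$ and $Z_0$ broadcast $0$. Start $U_1$ from $1$ and all other healthy agents from $0$. Lemma \ref{frozen} applies to both $U_1$ and $U_0$, again contradicting agreement. This proves (ii).

Assume (ii). Proposition \ref{count} gives an $(f,\lfloor f/2\rfloor)$-counter. Take its disjunction with the net of width one that marks $o_i$ when the outputs of $f+1$ neighbours are marked. Both nets are silent on all $F$ with $|F|\leq f$.

Consider a partition $A,B,F^+,F^-$ with $|F^+\cup F^-|\leq f$. By symmetry, assume $|F^-|\leq\lfloor f/2\rfloor$. If $|A\cup F^+|\geq f+1$, the counter accepts $(A\cup F^+,F^-)$. Otherwise each agent of $A$ has at least $2f-(f-1)=f+1$ neighbours in $B\cup F^-$, so the second net accepts $(B\cup F^-,F^+)$. The disjunction is therefore $f$-decisive. Its width is at most $\Lambda^{3f(f+2)/2}+2$, and Lemma \ref{dyn} gives (iii) and (\ref{rate}).
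\end{proof}

\section{Examples}\label{examples}
\subsection{Rings need logarithmic dimension}
Arrange $g\geq4$ groups $L_1,\dots,L_g$ of $f$ agents in a cycle. Join two agents if they lie in the same group or in consecutive groups. This graph has degree $3f-1\geq2f$. Disconnecting it requires the removal of two whole groups, so it is $2f$-connected and satisfies (ii).

\begin{proof}[Proof of Theorem \ref{tight}(a)]
Consider an $f$-robust cooperative protocol of dimension $d$ on this graph. For a scalar variable $p$, write $\varphi_p$ for the corresponding component of the vector field. For a set $S$ of variables, write $\one_S$ for its indicator vector.

For $a\in\{2,\dots,g-1\}$, let $L_a$ be faulty and broadcast $\one$, and start all other agents from $0$. The solution is non-decreasing and bounded by $1$, so it converges to an equilibrium $e^a$. We include in $e^a$ the unit entries of $L_a$. Let $S_a$ be the set of variables that are positive in $e^a$. By validity, $S_a$ contains no opinion outside $L_a$.

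Let $\delta$ be the least positive entry among all the vectors $e^a$. Then $\delta\one_{S_a}\leq e^a$, and both vectors vanish outside $S_a$. By cooperativity,
\begin{equation}\label{super}
\varphi_p(\delta\one_{S_a})\leq\varphi_p(e^a)=0\qquad\text{for all }p\notin S_a.
\end{equation}

We claim that the sets $S_a$ have pairwise different restrictions to the $2fd$ variables of $L_g\cup L_1$. This gives $2^{2fd}\geq g-2$, as required.

Suppose that $S_a$ and $S_b$ agree there, with $a<b$. Let $S$ coincide with $S_a$ on $L_1,\dots,L_a$, contain all variables of $L_a,\dots,L_b$, and coincide with $S_b$ on $L_b,\dots,L_g$. On an agent of $L_j$ with $j<a$ and on all its neighbours, $S$ coincides with $S_a$. For $j>b$ the same is true with $S_b$. So (\ref{super}) gives $\varphi_p(\delta\one_S)\leq0$ for $p\notin S$. For $p\in S$, cooperativity gives $\varphi_p(\delta\one_S)\leq\varphi_p(\delta\one)=0$.

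Now let $L_a$ be faulty and broadcast $\delta\one$. Start $U=L_{a+1}\cup\dots\cup L_b$ from $\delta$ and all other healthy agents from $0$. The solution stays below $\delta\one_S$, so the opinions of $L_1$ stay at $0$. The neighbours of $U$ outside $U$ are the agents of $L_a$ and the $f$ agents of $L_{b+1}$. By Lemma \ref{frozen}, the opinions of $U$ stay at $\delta$. This contradicts agreement.
\end{proof}

\subsection{A matching protocol for one malicious agent}
We use two classical properties of $2$-connected graphs. The vertices can be ordered so that every initial segment and every final segment induces a connected subgraph \cite{lec}. Moreover, for every root there are two spanning trees in which the two paths from the root to any vertex have no common interior vertex \cite{itai}.

\begin{proof}[Proof of Theorem \ref{tight}(b)]
Label the agents, in such an order, with strictly increasing binary words of length $\ell$. The first agent $r_0$ has label $0\cdots0$ and the last agent $r_1$ has label $1\cdots1$. For a word $\beta$ of length $e-1<\ell$, let $Q_{\beta0}$ be the set of agents whose first $e$ digits are lexicographically at most $\beta0$, and let $Q_{\beta1}$ be its complement. For $\sigma\in\{0,1\}$, the set $Q_{\beta\sigma}$ is connected and contains $r_\sigma$.

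For each $e\in\{1,\dots,\ell\}$ and $\sigma\in\{0,1\}$, every agent has four places indexed by $(e,\sigma)$: a flooding place, two tree places and a \emph{verdict}. The rules are as follows.
\begin{itemize}
\item The flooding place $(e,\sigma)$ of $i$ is marked if, for some $\beta$ of length $e-1$, the verdicts $(1,\beta_1),\dots,(e-1,\beta_{e-1})$ of $i$ are marked, $i\in Q_{\beta\sigma}$, and the flooding place $(e,\sigma)$ of a neighbour in $Q_{\beta\sigma}$ is marked.
\item The tree places of $r_\sigma$ copy its flooding place. Those of any other agent copy the corresponding places of its parents in the two trees rooted at $r_\sigma$.
\item The verdict is marked when both tree places are.
\end{itemize}
The output of an agent is marked when, for some $e$, both its verdicts $(e,0)$ and $(e,1)$ are. The width is $8\ell+1$.

Let $F=\{v\}$, where $v$ has label $\zeta$. We show by induction on $e$ that no healthy verdict $(e,\sigma)$ with $\sigma\neq\zeta_e$ is marked. By the induction hypothesis, healthy agents can use only $\beta=\zeta_1\cdots\zeta_{e-1}$ in the first rule. Since $v\notin Q_{\beta\sigma}$, no healthy flooding place $(e,\sigma)$ is marked, and $r_\sigma$ is healthy. One of the two tree paths to any healthy agent avoids $v$, so its verdict is unmarked. Hence the net is silent on $F$.

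Now consider $\cl(A,\emptyset)$, and let $u\in A$ have label $\zeta$. For every $e$, the agent $u$ lies in the connected set $Q_{\zeta_1\cdots\zeta_e}$. By induction on $e$, the flooding from $u$ reaches $r_{\zeta_e}$, and all verdicts $(e,\zeta_e)$ are marked. If $|A|\geq2$, two labels in $A$ differ in some digit, so all outputs are marked.

The net is thus a $(1,0)$-counter. As in the proof of Theorem \ref{main}, it yields a $1$-decisive net of width $8\ell+3$, and hence a $1$-robust protocol of dimension $16\ell+7$.
\end{proof}

\section{Comparison with ARC-P and Byzantine protocols}
ARC-P and the protocols of \cite{source} have dimension one. In that dimension, validity forces an agent to stand still whenever at most $f$ neighbours differ from it, since they could all be faulty.

The nine-agent example of \cite{source} has the $3\times3$ torus as its communication graph, and tolerates one malicious agent but not two. In fact no protocol of dimension one tolerates two on any $m\times m$ torus with $m\geq3$. If one row has opinion $1$ and the others have opinion $0$, each agent has at most two differing neighbours, and nobody moves. These tori are $4$-regular and $4$-connected, so Theorem \ref{main} makes all of them $2$-robust with polylogarithmic dimension. The degree condition excludes $f=3$ in every dimension.

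Against Byzantine agents, more connectivity is needed \cite{dolev}. At that connectivity the counters become unnecessary, and Lemmas \ref{dyn} and \ref{spread} suffice.

\begin{prop}
If $n\geq3f+1$ and $G$ is $(2f+1)$-connected, there is a joint-agent protocol of dimension $O(f^2+f\log n)$ that is $f$-robust even when faulty agents send different signals to different neighbours.
\end{prop}
\begin{proof}
Fix a set $S$ of $3f+1$ agents. Give each $u\in S$ a source place that is the target of no transition. For distinct $u,v\in S$, say that $v$ \emph{hears} $u$ as follows. If they are adjacent, this means that the source place of $u$ is marked. Otherwise, relay that place along $2f+1$ internally disjoint paths, and require that $f+1$ deliver. Mark a place $s_v$ when $v$ hears $f+1$ agents. This takes $O(f^2)$ places per agent. Finally apply Lemma \ref{spread} with $a=b=f$.

Let $|F|\leq f$. In $\cl(F,\emptyset)$ a healthy agent hears only faulty ones, so the net is silent. For any partition of $H$ into $A$ and $B$, one part, say $A$, contains $f+1$ agents of $S$. In $\cl(A,F)$ they are heard by all of $S\cap B$, so the net accepts $(A,F)$. The proof of Lemma \ref{dyn} now applies with the pairs $(A,F)$ and $(B,F)$. The transitions it selects have only healthy inputs, so it does not use the consistency of faulty signals.
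\end{proof}

\section{Conclusions}
On known undirected networks, joint-agent interactions tolerate as many malicious agents as unrestricted synchronous algorithms for binary consensus. For a fixed number of faults, polylogarithmically many states per agent suffice, and every cooperative time-invariant protocol needs logarithmically many in the worst case. For one fault the two bounds have the same order.

Several questions remain open. For $f\geq2$ we have not determined the power of $\log n$, and the general upper bound is informative only when $f$ is small compared with $n$. We have counted states, and made no attempt to reduce the number of transitions or the cost of designing them. Finally, we do not know whether polylogarithmic dimension suffices on every directed network on which robust consensus is possible.

\end{document}
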